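\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\SC}{\mathcal{SC}_2}
\newcommand{\ds}{d_{\mathrm{size}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\tr}{^{\intercal}}

\title{Tight Bounds for Locally Private Spectral Clustering\\ of General Graphs under Edge Flipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge flipping provides local differential privacy for a network by reversing each adjacency with probability $p$.
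We study its effect on spectral clustering of an arbitrary $n$-vertex graph with Laplacian eigenvalues $\lambda_2\le\lambda_3$ and maximum degree $\Delta$.
Mukherjee and Suppakitpaisarn bounded the number of vertices that change cluster by $O(n\lambda_2\Delta/\lambda_3^2)$, for $p<\log n/(10n)$ and under several further assumptions.
We prove the smaller bound $O(n\lambda_2\Delta^{1/2}/\lambda_3^{3/2})$ for the same algorithm, assuming only that $(1-2p)\lambda_3$ exceeds a constant multiple of $\sqrt{pn\log n}+\log n$.
The bound has no term depending on $p$, and it holds with a constant privacy budget once $\lambda_3=\Omega(\sqrt{n\log n})$.
Both the error and the noise level are optimal for this algorithm up to constant factors.
A three-parameter family of graphs attains the error bound, and on every graph with $\Delta=O(\lambda_3)$, a constant factor more noise makes the algorithm cut off only $o(n)$ vertices.
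The main tool is an entrywise perturbation bound for the Fiedler vector that needs no block structure.
\end{abstract}

\section{Introduction}

The links of a social network are often confidential, while its division into communities is something that an analyst would like to learn.
Local differential privacy \citep{kasi} lets the analyst work without ever seeing the true links: users randomize their data before reporting it, and a parameter $\varepsilon$, the \emph{privacy budget}, limits what the reports reveal.
The simplest mechanism of this kind is randomized response \citep{warner}, known for graphs as edge flipping.
It reverses every adjacency independently with probability $p$ and has budget $\log((1-p)/p)$.
It takes one round of communication, and its output is again a graph, to which an existing clustering algorithm can be applied.

For inputs drawn from a stochastic block model, clustering after edge flipping has been analyzed by \citet{hehir} and \citet{mohamed}.
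For general graphs, the work closest to ours is that of \citet{ms}, which builds on the analysis of random edge deletions by \citet{py}.
They consider the algorithm $\SC$ that returns the best sweep cut of the Fiedler vector.
Their main theorem states that flipping moves $O(\eta(G)\cdot n)$ vertices to the other cluster, where $\eta(G)=\lambda_2\Delta/\lambda_3^2$.
It requires $p<\log n/(10n)$, and hence a budget of $\Omega(\log n)$.
It also requires $\Delta\ge10\lambda_3\log n$, $\lambda_2\ge1/10$, $\lambda_3\ge10\log n$, and that the sparsest cuts of both the original and the flipped graph be balanced.

Later work has obtained smaller budgets with other algorithms.
\citet{sm} give an interactive power iteration with constant budget for well-clustered graphs of minimum degree $\widetilde\Omega(\sqrt n)$.
\citet{koskela} apply $k$-means to the adjacency eigenvectors of the flipped graph.
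Their bound comes from the Davis--Kahan theorem.
It is proportional to the squared ratio of the noise to the eigengap, and it involves a margin of the noiseless embedding.
\citet{he} treat well-clustered graphs when a trusted curator is available.
These results do not determine how much flipping $\SC$ tolerates, or how large its error can be.

\subsection{Our Contribution}

We answer both questions up to constant factors. The answers are expressed through
\begin{equation}\label{eq:params}
\xi(G):=\frac{\lambda_2\,\Delta^{1/2}}{\lambda_3^{3/2}}=\eta(G)\sqrt{\frac{\lambda_3}{\Delta}}
\qquad\text{and}\qquad
\sigma:=\frac{\sqrt{pn\log n}+\log n}{1-2p}.
\end{equation}

\begin{thm}[Informal version of Theorem~\ref{thm:main}]
Let $G$ be any graph for which $\lambda_3$ is at least a large constant times $\sigma$.
With probability $1-n^{-10}$, flipping with probability $p$ changes the output of spectral clustering on only $O(\xi(G)\cdot n)$ vertices.
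\end{thm}

This strengthens the theorem of \citet{ms} in three ways.
\begin{itemize}
\item \emph{Noise.} The admissible $p$ grows from order $\log n/n$ to order $\lambda_3^2/(n\log n)$, and it approaches $1/2$ when $\lambda_3\gg\sqrt{n\log n}$. For $\lambda_3\ge C\log n$, a sufficient budget is
\begin{equation}\label{eq:budget}
\varepsilon=2\log\Bigl(1+C\sqrt{n\log n}/\lambda_3\Bigr).
\end{equation}
\item \emph{Error.} The bound shrinks by a factor of $\sqrt{\Delta/\lambda_3}$, which is at least $\sqrt{10\log n}$ under their assumptions and can be polynomial in $n$. The larger noise adds nothing to the bound. When $\xi(G)$ is small, $n$ may also be replaced by the size of the smaller cluster.
\item \emph{Assumptions.} No lower bound on $\lambda_2$ or $\Delta/\lambda_3$ is needed, and the clusters may have any sizes.
\end{itemize}

Sections~\ref{sec:collapse} and~\ref{sec:tight} show that the first two improvements cannot be taken further for this algorithm:
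\begin{equation}
\begin{array}{c}
\text{On every graph, once $\sigma$ exceeds a large constant times $\max\{\Delta,\log n\}$,}\\
\text{spectral clustering returns a cut with a side of size at most $n^{1-\Omega(1)}$.}
\end{array}
\end{equation}
\begin{equation}
\begin{array}{c}
\text{Over a three-parameter range of $(\lambda_2,\lambda_3,\Delta)$, there are graphs on which}\\
\text{admissible noise moves $\Omega(\xi(G)\cdot n)$ vertices with probability $1/2-o(1)$.}
\end{array}
\end{equation}
In particular, \eqref{eq:budget} is the threshold, up to the value of $C$, for every graph with two large, well-separated clusters and $\Delta=O(\lambda_3)$.

Flipping adds $pn$ to each nontrivial eigenvalue of the expected Laplacian.
For large $p$, the flipped graph is therefore not well-clustered in the sense of $\eta$ or $\xi$, and Cheeger-type inequalities applied to it say nothing useful.
We instead compare its Fiedler vector with that of $G$.
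A Euclidean bound would leave an additive error of order $pn^2/\lambda_3^2$, so we prove an entrywise bound.
We then show that the sweep finds a good cut despite entrywise errors.

\begin{rmk}
The approximation of the Fiedler vector by a step function is due to \citet{kwok}, and Lemmas~\ref{lem:ref} and~\ref{lem:round} adapt their proof of the improved Cheeger inequality.
Our entrywise bound extends the leave-one-out method of \citet{afwz}.
Entrywise bounds for Fiedler vectors are known in block models and their semirandom variants \citep{dls,bhaskara}.
For a general graph we need to leave out whole blocks of vertices, chosen from the rows of the resolvent.
\end{rmk}

\begin{rmk}
\citet[Theorem 4.1]{ms} give an example in which the expected Laplacian loses its eigenvalue ratio at $p=\omega(\log n/n)$, and they infer that a logarithmic budget is needed for general graphs.
That example has $\lambda_3=\Theta(\log n)$, where \eqref{eq:budget} is indeed logarithmic.
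Our results show that the obstacle disappears as $\lambda_3$ grows.
\end{rmk}

\section{Preliminaries}

\subsection{Notation}
Throughout, $n$ exceeds a sufficiently large absolute constant, and logarithms are natural.
The letter $C$ and the symbols $O,\Omega,\Theta$ refer to absolute constants, and $C$ may change from line to line.
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one_S$ for the indicator vector of $S$, $\one_i=\one_{\{i\}}$, $\one=\one_V$ and $J=\one\one\tr$.

\paragraph{Edge-subsets.}
The input is a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$.
The random set $F\sim_p\binom V2$ contains each pair independently with probability $p\in[0,1/2)$.
The flipped graph is $H=G\triangle F$.

\paragraph{Cuts.}
Let $e_G(S,\ov S)$ count the edges between $S$ and $\ov S=V\setminus S$.
Cuts are compared in the metric $\ds(S,T)=2\min\{|S\triangle T|,|S\triangle\ov T|\}$, which is at most $n$.
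For $\varnothing\ne S\ne V$, put
\[
h_S=\sqrt{\frac{n}{|S||\ov S|}},\qquad x_S=h_S\Bigl(\one_S-\frac{|S|}n\one\Bigr).
\]
Then $x_S$ is a unit vector orthogonal to $\one$, with $\|x_S\|_\infty\le h_S$ and $\|x_S\|_1=2/h_S$.
If $|S|\le n/2$, then $1/|S|\le h_S^2\le2/|S|$.

\paragraph{Spectral Graph Theory.}
Let $L=L_G$ be the Laplacian, with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n\le2\Delta$.
Write $\En(y)=y\tr Ly=\sum_{ij\in E}(y_i-y_j)^2$.
Let $f\perp\one$ be a unit eigenvector for $\lambda_2$ (a Fiedler vector), and let $\Pi=I-J/n-ff\tr$. Then
\begin{equation}\label{eq:poincare}
\lambda_3\|\Pi y\|^2\le\En(y)\qquad\text{for all }y\in\mathbb R^n.
\end{equation}
We abbreviate $\xi=\xi(G)$ and $\kappa=\lambda_2/\lambda_3$. Since $\lambda_3\le2\Delta$, we have $\kappa\le\sqrt2\,\xi$.

\subsection{Edge Differential Privacy under Randomized Response}
\begin{defn}
A mechanism is $\varepsilon$-edge differentially private if changing one adjacency of its input changes the probability of any outcome by a factor of at most $e^\varepsilon$.
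\end{defn}
Suppose that each pair is flipped and reported by one of its endpoints, with $p=1/(1+e^\varepsilon)$.
Then the reports, and everything computed from them, are $\varepsilon$-edge differentially private.
This holds for all inputs; our assumptions concern accuracy only.

For a pair $e=\{i,j\}$, let $b_e=\one_i-\one_j$, so that $\sum_eb_eb_e\tr=nI-J$. Define
\[
\omega_e=\frac{\one[e\in H]-\Pr[e\in H]}{1-2p},\qquad W=\sum_e\omega_eb_eb_e\tr,\qquad\nu=\frac{\sqrt{pn}}{1-2p}.
\]
The $\omega_e$ are independent and centered, with $|\omega_e|\le1/(1-2p)$ and $\E\omega_e^2\le\nu^2/n$. Note that $\nu\sqrt{\log n}\le\sigma$.
As $\Pr[e\in H]=p+(1-2p)\one[e\in E]$, we have
\begin{equation}\label{eq:LH}
L_H=p(nI-J)+(1-2p)(L+W).
\end{equation}
The expectation of this identity appears in \citet[Section 4]{ms}.

\subsection{Spectral Clustering}
The cut-ratio of $S$ is $\alpha_G(S)=e_G(S,\ov S)/(|S||\ov S|)$, and $S^*$ denotes a cut minimizing it.
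The algorithm $\SC$ sorts the vertices by a Fiedler vector of its input, and returns a nonempty proper prefix of least cut-ratio.
Ties may be broken in any way.
A \emph{level set} of a vector $g$ is a nonempty proper set of the form $\{i:g_i>t\}$ or $\{i:g_i<t\}$.
Every level set of the Fiedler vector defines one of the cuts that $\SC$ examines.

By \eqref{eq:LH}, the Fiedler vectors of $H$ are the eigenvectors for the least eigenvalue of $L+W$ on $\one^\perp$. Moreover,
\begin{equation}\label{eq:ratio}
n\alpha_G(S)=\En(x_S),\qquad n\alpha_H(S)=pn+(1-2p)\bigl(\En(x_S)+x_S\tr Wx_S\bigr).
\end{equation}

\subsection{Concentration Inequalities}
We use four known inequalities. The last two are needed only in Section~\ref{sec:collapse}.

\begin{lem}[Bernstein's inequality; \citealp{tropp}]\label{lem:bern}
Let $X_k$ be independent centered symmetric $m\times m$ matrices with $\|X_k\|\le B$ and $\|\sum_k\E X_k^2\|\le v$.
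Then $\Pr[\|\sum_kX_k\|\ge t]\le2m\exp(-t^2/(2v+2Bt/3))$.
\end{lem}

\begin{lem}[Talagrand's inequality; see \citealp{kr}]\label{lem:tal}
Let $Y_k$ be independent centered random vectors with $\|Y_k\|\le B$ and $\sum_k\E\langle u,Y_k\rangle^2\le v$ for all unit vectors $u$.
With probability at least $1-e^{-t}$, we have $\|\sum_kY_k\|\le C(\E\|\sum_kY_k\|+\sqrt{vt}+Bt)$.
\end{lem}

\begin{lem}[{\citealp[Corollary 3.12 and Remark 3.13]{bvh}}]\label{lem:bvh}
Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and at most $1$ in absolute value.
If $\sum_j\E X_{ij}^2\le v$ for all $i$, then $\|X\|\le C(\sqrt v+\sqrt{\log n})$ with probability at least $1-1/n$.
\end{lem}

\begin{lem}[Kolmogorov's lower bound; {\citealp[Lemma 8.1]{lt}}]\label{lem:kol}
Let $X_k\in[-1,1]$ be independent and centered, with total variance $v$.
If $C\sqrt v\le t\le v/C$ for a large enough absolute constant $C$, then $\Pr[\sum_kX_k\le-t]\ge\exp(-t^2/v)$.
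\end{lem}

The first two give the following bounds on the noise.

\begin{lem}\label{lem:noise}
Fix $x,y\in\mathbb R^n$ and $P\subseteq\binom V2$, and let $W_P=\sum_{e\in P}\omega_eb_eb_e\tr$.
Each of the following holds with probability at least $1-n^{-14}$:
\begin{enumerate}
\item[(a)] $\|W_P\|\le C\sigma$;
\item[(b)] $|y\tr W_Px|\le C\sigma\|y\|\|x\|_\infty$;
\item[(c)] $\|W_Px\|\le C\nu\min\bigl\{\|x\|,\sqrt{|P|/n}\,\|x\|_\infty\bigr\}+C\sigma\|x\|_\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\theta=1/(1-2p)$, so that $\sigma=\nu\sqrt{\log n}+\theta\log n$.
We use $\sum_e\langle b_e,y\rangle^2\le n\|y\|^2$ and $|\langle b_e,x\rangle|\le2\|x\|_\infty$.
Part (a) is Lemma~\ref{lem:bern} with $v=2\nu^2$ and $B=2\theta$.
Part (b) is its scalar case with $v=4\nu^2\|y\|^2\|x\|_\infty^2$ and $B=3\theta\|y\|\|x\|_\infty$.
For (c), apply Lemma~\ref{lem:tal} to $Y_e=\omega_e\langle b_e,x\rangle b_e$ with $v=4\nu^2\|x\|_\infty^2$, $B=3\theta\|x\|_\infty$ and $t=14\log n$, and note that
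\[
\E\|W_Px\|^2\le\frac{2\nu^2}n\sum_{e\in P}\langle b_e,x\rangle^2\le\frac{2\nu^2}n\min\{n\|x\|^2,4|P|\|x\|_\infty^2\}.\qedhere
\]
\end{proof}

\subsection{Assumptions}
We make a single assumption, in which $C_0$ is a sufficiently large absolute constant.

\begin{assumption}\label{as}
The graph $G$ and the probability $p$ satisfy $\lambda_3\ge C_0\sigma$.
\end{assumption}

To express it through the budget, note that $\sqrt{p(1-p)}/(1-2p)=1/(2\sinh(\varepsilon/2))$.
Treating $p\le1/4$ and $p>1/4$ separately gives
\begin{equation}\label{eq:sinh}
\frac{\sqrt{n\log n}}{2\sinh(\varepsilon/2)}\le\sigma\le\frac{3\sqrt{n\log n}}{\sinh(\varepsilon/2)}+2\log n.
\end{equation}
If $\varepsilon=2\log(1+x)$, then $x\le2\sinh(\varepsilon/2)\le2x$.
Hence Assumption~\ref{as} holds whenever $\lambda_3\ge4C_0\log n$ and $\varepsilon$ is at least \eqref{eq:budget} with $C=12C_0$.

\begin{rmk}
Theorem~\ref{thm:main} implies the main theorem of \citet{ms}.
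Their assumptions give $\sigma\le2\log n$, $\eta(G)\ge\log n/\lambda_3$ and $\xi\le\eta(G)/\sqrt{10\log n}$.
So either Assumption~\ref{as} holds and our bound is the smaller one, or $\eta(G)\ge1/(2C_0)$ and their bound follows from $\ds\le n$.
\end{rmk}

\section{Main Theorem}

\begin{thm}\label{thm:main}
There are absolute constants $C_0,C_1,c_0>0$ with the following property.
Let $G$ and $p$ satisfy Assumption~\ref{as}, and let $F\sim_p\binom V2$.
With probability at least $1-n^{-10}$,
\[
\ds\bigl(\SC(G),\SC(G\triangle F)\bigr)\le C_1\,\xi(G)\cdot n.
\]
If $\xi(G)\le c_0$, then with the same probability the three cuts $\SC(G)$, $\SC(G\triangle F)$ and $S^*$ are pairwise within distance $C_1\,\xi(G)\cdot\min\{|S^*|,|\ov{S^*}|\}$.
\end{thm}

\paragraph{Proof Structure.}
Taking $C_1\ge1/c_0$ makes the first claim trivial for $\xi>c_0$, so assume $\xi\le c_0$.
Put $\delta=\sigma/\lambda_3\le1/C_0$.
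The constants below do not depend on $c_0$ or $C_0$, so we may take $\xi$, $\kappa$ and $\delta$ as small as we need.

Write $S=\SC(G)$ and $S_F=\SC(H)$.
We construct a reference cut $A$ of size $s\le n/2$, and use
\[
\ds(S,S_F)\le\ds(S,A)+\ds(A,S_F).
\]
Equations \eqref{eq:term1} and \eqref{eq:term2} bound both terms, and also $\ds(S^*,A)$, by $O(\xi s)$.
For small $c_0$, the bound on $\ds(S^*,A)$ gives $\min\{|S^*|,|\ov{S^*}|\}\ge s/2$. The theorem follows.

\subsection{The reference cut $A$.}

\begin{lem}\label{lem:ref}
There is a set $A$ with $1\le|A|\le n/2$ such that $\|f-x_A\|^2\le C\kappa$ for one choice of the sign of $f$.
\end{lem}
\begin{proof}
Let $m$ be a median of $f$. Since $\|f-m\one\|\ge1$, we may choose the sign of $f$ so that $u=(f-m\one)_+$ has $\|u\|^2\ge1/2$.
The support of $u$ has size at most $n/2$.
Choose $t>0$ so that $u'=(u-t\one)_+$ has norm $\|u\|/2$. Define, coordinatewise,
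\[
y=u-u'=\min\{u,t\},\qquad A=\{i:u_i>t/2\},\qquad\zeta=\min\{y,t-y\}=|y-t\one_A|.
\]
Then $1\le|A|\le n/2$ and $\|y\|\ge\|u'\|\ge1/\sqrt8$.
Each of $u',y,\zeta$ is a $1$-Lipschitz function of $f$, so $\En(u'),\En(y),\En(\zeta)\le\lambda_2$.

We claim that $\|\zeta\|^2\le4\kappa$. Suppose that $\zeta\ne0$.
The vectors $\zeta$ and $u'$ have disjoint supports, and their span contains a unit vector $v\perp f$.
As $v$ is supported on at most $n/2$ vertices, $\|\Pi v\|^2=1-\langle v,\one\rangle^2/n\ge1/2$.
By \eqref{eq:poincare} and Cauchy--Schwarz,
\[
\frac{\lambda_3}2\le\En(v)\le\frac{\En(\zeta)}{\|\zeta\|^2}+\frac{\En(u')}{\|u'\|^2}\le\lambda_2\Bigl(\frac1{\|\zeta\|^2}+8\Bigr).
\]
This proves the claim when $\kappa\le1/32$.

It follows that $t\|\Pi\one_A\|\le\|\Pi y\|+\|\zeta\|\le3\sqrt\kappa$ and $t\sqrt{|A|}\ge\|y\|-\|\zeta\|\ge1/4$.
Hence $\|\Pi x_A\|=h_A\|\Pi\one_A\|\le C\sqrt\kappa$.
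Finally, choose the sign of $f$ so that $\langle f,x_A\rangle\ge0$.
Then $\|f-x_A\|^2\le2(1-\langle f,x_A\rangle^2)=2\|\Pi x_A\|^2$.
\end{proof}

Fix this $A$ and this sign, and write $s=|A|$ and $h=h_A$.
We measure the distance of a cut $T$ from $A$ by $\rho(T)=1-\langle x_T,x_A\rangle^2$.
Since $\sqrt{\rho(T)}$ is the distance from $x_T$ to the line through $x_A$, it is at most $\|\Pi x_T\|+\|f-x_A\|$.
With \eqref{eq:poincare}, this gives
\begin{equation}\label{eq:rho}
\rho(T)\le2\En(x_T)/\lambda_3+C\kappa.
\end{equation}
The next lemma holds for any nonempty set $A$ of size $s\le n/2$.
Its second part says that cuts close to $A$ receive nearly the same noise as $A$.

\begin{lem}\label{lem:cut}
Let $T$ be a cut and let $k=\ds(T,A)/2$. Then
\begin{enumerate}
\item[(a)] $\min\{k,s\}/(2s)\le\rho(T)\le2k/s$;
\item[(b)] $|x_T\tr Wx_T-x_A\tr Wx_A|\le\bigl(2\|W\|+4\|Wx_A\|_\infty/h\bigr)\rho(T)$.
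\end{enumerate}
\end{lem}
\begin{proof}
Let $\rho=\rho(T)$ and $w=x_A-\langle x_T,x_A\rangle x_T$, so that $\|w\|^2=\rho$.
On each side $Z\in\{T,\ov T\}$, the vector $w/h$ equals $\one_A-q_Z$, where $q_Z=|A\cap Z|/|Z|$. Therefore
\[
\rho/h^2=\sum_Z|Z|q_Z(1-q_Z),\qquad\|w\|_1/h=2\sum_Z|Z|q_Z(1-q_Z).
\]
The first sum lies between $1/2$ and $1$ times $\sum_Z\min\{|Z\cap A|,|Z\setminus A|\}=\min\{k,s\}$, which proves (a).
We also get $\|w\|_1=2\rho/h$. Part (b) now follows from
\[
(1-\rho)\,x_T\tr Wx_T=(x_A-w)\tr W(x_A-w)=x_A\tr Wx_A-2w\tr Wx_A+w\tr Ww.\qedhere
\]
\end{proof}

\subsection{The term $\ds(S,A)$.}

We prove a version of the improved Cheeger inequality that tolerates an entrywise error $z$.
Neither $\|z\|$ nor $\En(z)$ has to be small.

\begin{lem}\label{lem:round}
Let $g=u+z$, where
\[
\|u-x_A\|^2=O(\kappa),\qquad\En(u)=O(\lambda_2),\qquad\|z\|_\infty\le h/20,\qquad\|Lz\|_\infty\le\lambda_3h.
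\]
Then $g$ has a level set $T$ with $\rho(T)=O(\kappa)$ and $\En(x_T)=O(\xi\lambda_3)$.
\end{lem}
\begin{proof}
Replace $u$ by $u/h+(s/n)\one$ and $z$ by $z/h$, which preserves the level sets of $g=u+z$. Now
\[
\|u-\one_A\|^2=O(\kappa s),\qquad\En(u)=O(\lambda_2s),\qquad\|z\|_\infty\le0.05,\qquad\|Lz\|_\infty\le\lambda_3.
\]
The set $M=\{i:|u_i-\one_A(i)|\ge0.1\}$ has size $O(\kappa s)$.
For $t\in[0.4,0.6]$, the set $T_t=\{i:g_i>t\}$ satisfies $T_t\triangle A\subseteq M$.
So both of its sides have size at least $s/2$, and $\rho(T_t)=O(\kappa)$ by Lemma~\ref{lem:cut}(a).

We first bound the energy of $z$ near these thresholds.
Let $\varphi:\mathbb R\to[0,1]$ be $10$-Lipschitz, equal to $1$ on $[0.2,0.8]$ and to $0$ outside $(0.1,0.9)$.
Put $\zeta_i=\varphi(u_i)$. Then $\zeta$ is supported on $M$, and $\En(\zeta)\le100\En(u)$.
With products taken coordinatewise, the standard localization identity, which can be checked edge by edge, gives
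\begin{equation}\label{eq:cacc}
\En(\zeta z)=\langle\zeta^2z,Lz\rangle+\sum_{ij\in E}z_iz_j(\zeta_i-\zeta_j)^2\le|M|\lambda_3+\En(\zeta)=O(\lambda_2s).
\end{equation}

An edge $ij$ contributes at most $\min\{0.2,|g_i-g_j|\}$ to $\int_{0.4}^{0.6}e_G(T_t,\ov{T_t})\,dt$.
There are only $O(\lambda_2s)$ edges with $|u_i-u_j|\ge0.1$.
Any other edge that contributes has $u_i,u_j\in[0.25,0.75]$.
Its ends therefore lie in $M$ and have $\zeta_i=\zeta_j=1$, so that $|g_i-g_j|\le|u_i-u_j|+|\zeta_iz_i-\zeta_jz_j|$.
There are at most $\Delta|M|$ such edges. By Cauchy--Schwarz and \eqref{eq:cacc},
\[
\int_{0.4}^{0.6}e_G(T_t,\ov{T_t})\,dt\le O(\lambda_2s)+\sqrt{\Delta|M|}\Bigl(\sqrt{\En(u)}+\sqrt{\En(\zeta z)}\Bigr)
=O\Bigl(\lambda_2s\sqrt{\Delta/\lambda_3}\Bigr)=O(\xi\lambda_3s).
\]
Some $T=T_t$ thus has $e_G(T,\ov T)=O(\xi\lambda_3s)$, and $\En(x_T)\le4e_G(T,\ov T)/s=O(\xi\lambda_3)$.
\end{proof}

Apply the lemma with $u=f$ and $z=0$.
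Neither $S$ nor $S^*$ has a larger cut-ratio than the resulting level set, so \eqref{eq:rho} gives $\rho(S),\rho(S^*)=O(\xi)$.
For small $c_0$ these values are below $1/2$, and Lemma~\ref{lem:cut}(a) yields
\begin{equation}\label{eq:term1}
\ds(S,A)=O(\xi s),\qquad\ds(S^*,A)=O(\xi s).
\end{equation}

\subsection{The term $\ds(A,S_F)$.}

We begin with deterministic perturbation estimates.
Call a symmetric matrix $W$ \emph{small} if $W\one=0$ and $\|W\|\le\lambda_3/100$.

\begin{lem}\label{lem:pert}
If $W$ is small, then the least eigenvalue $\mu$ of $L+W$ on $\one^\perp$ is simple and satisfies $|\mu|\le\lambda_3/50$.
It has an eigenvector $g=g(W)=f+z$ with $z=\Pi z$, and
\begin{enumerate}
\item[(a)] $\mu-\lambda_2=f\tr Wg$ and $Lz=\mu z-\Pi Wg$;
\item[(b)] $\|z\|\le2\|Wf\|/\lambda_3\le1/50$ and $\En(z)\le4\|Wf\|^2/\lambda_3$;
\item[(c)] $\|g-g(W')\|\le8\|(W-W')g\|/\lambda_3$ for every small $W'$.
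\end{enumerate}
\end{lem}
\begin{proof}
By Weyl's inequality, $|\mu|\le\lambda_2+\|W\|\le\lambda_3/50$. So every $w$ with $w=\Pi w$ satisfies
\begin{equation}\label{eq:coercive}
w\tr(L+W-\mu I)w\ge\En(w)/2\ge\lambda_3\|w\|^2/2.
\end{equation}
Hence no eigenvector for $\mu$ in $\one^\perp$ is orthogonal to $f$. This gives both the simplicity and the normalization.
Part (a) is the eigenvalue equation projected onto $f$ and onto the range of $\Pi$.
It implies $z\tr(L+W-\mu I)z=-z\tr Wf$, which together with \eqref{eq:coercive} proves (b).

For (c), let $g'=g(W')$ have eigenvalue $\mu'$, and put $w=g-g'$ and $q=(W-W')g$. Then $w=\Pi w$ and
\[
(L+W'-\mu'I)w=(\mu-\mu')g-q.
\]
The left side is orthogonal to $g'$. By (b), $\langle g,g'\rangle\ge0.99$ and $\|g\|,\|g'\|\le1.01$, so $|\mu-\mu'|\le2\|q\|$.
The right side therefore has norm at most $4\|q\|$.
Take the inner product with $w$, and apply \eqref{eq:coercive} to $W'$.
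\end{proof}

From now on $W$ is the noise matrix, so $g=g(W)$ is the Fiedler vector of $H$ up to scaling.

\begin{prop}\label{prop:vec}
With probability at least $1-n^{-10}$, we have $\|W\|\le C\sigma$ and $\|Wx_A\|_\infty\le C\sigma h$, and $z=g-f$ satisfies the following.
\begin{enumerate}
\item[(i)] If $\kappa>\max\{h^2,1/\log n\}$, then $\|z\|^2\le C\kappa$ and $\En(z)\le C\lambda_2$.
\item[(ii)] Otherwise, $\|z\|_\infty\le C\delta h$ and $\|Lz\|_\infty\le C\sigma h$.
\end{enumerate}
\end{prop}

We postpone the proof to Section~\ref{sec:vec} and first finish the proof of the theorem.
In case (i), Lemma~\ref{lem:round} applies to the decomposition $g=g+0$.
In case (ii), it applies to $g=f+z$, since $\delta$ is small.
In both cases $g$ has a level set $T$ with $\rho(T)=O(\kappa)$ and $\En(x_T)=O(\xi\lambda_3)$.

The algorithm examines $T$, so $\alpha_H(S_F)\le\alpha_H(T)$.
By \eqref{eq:ratio}, and by Lemma~\ref{lem:cut}(b) applied to both $T$ and $S_F$,
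\[
\En(x_{S_F})\le\En(x_T)+x_T\tr Wx_T-x_{S_F}\tr Wx_{S_F}\le\En(x_T)+C\sigma\bigl(\rho(T)+\rho(S_F)\bigr).
\]
Inserting this into \eqref{eq:rho} gives $\rho(S_F)\le C\xi+C\delta\rho(S_F)$.
Hence $\rho(S_F)=O(\xi)$, and Lemma~\ref{lem:cut}(a) yields
\begin{equation}\label{eq:term2}
\ds(A,S_F)=O(\xi s).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:vec}.}\label{sec:vec}

The proof uses only that $\kappa$ and $\delta$ are small.
Let $R$ be the inverse of $L-\lambda_2I$ on the range of $\Pi$, extended by zero on $\one$ and $f$.
A row of $R$ may have $\ell_1$-norm of order $\log n/\lambda_3$, so a direct $\ell_\infty$ estimate would lose a logarithm.
The next lemma shows that this mass is spread over many scales.

\begin{lem}\label{lem:res}
Suppose that $\kappa\le1/\log n$. Then $\|f\|_\infty\le Ch$, and every row of $\Pi$ has $\ell_1$-norm at most $C$.
Every row $r$ of $R$ satisfies $\|r\|\le2/\lambda_3$ and
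\[
\sum_{j\in K}|r_j|\le\frac{C(1+\log|K|)}{\lambda_3}\qquad\text{for all nonempty }K\subseteq V.
\]
\end{lem}
\begin{proof}
The matrix $e^{-tL}$ is doubly stochastic, so it does not increase the $\ell_1$- or $\ell_\infty$-norm.
Let $t_1=\log n/\lambda_3$, so that $\lambda_2t_1\le1$. We have
\[
e^{-t_1L}x_A=e^{-\lambda_2t_1}\langle f,x_A\rangle f+w,\qquad\|w\|\le1/n,
\]
and $\langle f,x_A\rangle\ge1/2$.
Hence $\|f\|_\infty\le C(h+1/n)\le Ch$ and $\|f\|_1\le C(2/h+n^{-1/2})\le C/h$.
It follows that $\|\Pi\one_i\|_1\le2+\|f\|_\infty\|f\|_1\le C$.

The bound on $\|r\|$ follows from $\|R\|=1/(\lambda_3-\lambda_2)$.
For the last bound, write the $i$-th row as $r=\int_0^\infty e^{\lambda_2t}e^{-tL}\Pi\one_i\,dt$, and split the integral at $t_0=\log|K|/\lambda_3\le t_1$.
For $t\le t_0$, the integrand has $\ell_1$-norm at most $C$.
For $t>t_0$, it has Euclidean norm at most $e^{-\lambda_3t/2}$.
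The sum over $K$ is thus at most $Ct_0+\sqrt{|K|}\int_{t_0}^\infty e^{-\lambda_3t/2}\,dt=Ct_0+2/\lambda_3$.
\end{proof}

We treat one scale at a time, by leaving out the noise on a block of vertices.

\begin{lem}\label{lem:block}
Fix a vector $y$ supported on a set $K$ of size at most $m$, where $m\ge1$.
With probability at least $1-n^{-13}$, the matrix $W$ is small and
\[
|y\tr Wg|\le C\|y\|_\infty\|g\|_\infty\bigl(\sigma\sqrt m+\nu^2m/\lambda_3\bigr).
\]
\end{lem}
\begin{proof}
Let $U=W_P$, where $P$ consists of the at most $mn$ pairs meeting $K$, and let $W'=W-U$.
Then $Wy=Uy$, and $U$ is independent of $W'$.
Put $g'=g(W')$ if $W'$ is small, and $g'=0$ otherwise.
For each power of two $B\in[n^{-1/2},2]$, let $v_B$ be obtained by truncating the entries of $g'$ to $[-B,B]$.
These vectors are independent of $U$.

Put $\beta=\nu\sqrt m+\sigma$. We apply Lemma~\ref{lem:noise} $O(\log n)$ times, conditioning on $W'$ for the bounds that involve $v_B$.
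With probability at least $1-n^{-13}$, the matrices $W$, $W'$ and $U$ are small, and for all $B$,
\[
\|Uy\|\le C\beta\|y\|_\infty,\qquad\|Uv_B\|\le C\beta B,\qquad|y\tr Uv_B|\le C\sigma\sqrt m\,\|y\|_\infty B.
\]
Since $1\le\|g\|\le2$, some $B$ satisfies $\|g\|_\infty\le B\le2\|g\|_\infty$. Write $v=v_B$.
Truncation at this level moves each entry of $g'$ toward the corresponding entry of $g$, or leaves it fixed.
So by Lemma~\ref{lem:pert}(c),
\[
\|g-v\|\le\|g-g'\|\le\frac{8\|Ug\|}{\lambda_3}\le\frac{8\|Uv\|}{\lambda_3}+\frac8{100}\|g-v\|.
\]
Thus $\|g-v\|\le C\beta B/\lambda_3$, and
\[
|y\tr Wg|=|y\tr Ug|\le|y\tr Uv|+\|Uy\|\|g-v\|\le C\|y\|_\infty B\bigl(\sigma\sqrt m+\beta^2/\lambda_3\bigr).
\]
Finally, $\beta^2/\lambda_3\le2\nu^2m/\lambda_3+2\sigma$, because $\sigma\le\lambda_3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vec}]
We use Lemmas~\ref{lem:noise} and~\ref{lem:block} $O(n\log n)$ times, always with deterministic vectors.
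The total failure probability is therefore at most $n^{-10}$.
Lemma~\ref{lem:noise} gives $\|W\|\le C\sigma$, $\|Wx_A\|_\infty\le C\sigma h$ and $\|Wx_A\|\le C(\nu+\sigma h)$.
In particular $W$ is small, and
\begin{equation}\label{eq:Wf}
\|Wf\|\le\|Wx_A\|+\|W\|\|f-x_A\|\le C\sigma\Bigl(\frac1{\sqrt{\log n}}+h+\sqrt\kappa\Bigr).
\end{equation}
We distinguish three cases, according to the largest term in \eqref{eq:Wf}.

\medskip\noindent\textbf{Case 1: $\kappa>\max\{h^2,1/\log n\}$.}
Here $\|Wf\|\le C\sigma\sqrt\kappa$, and Lemma~\ref{lem:pert}(b) gives (i).

\medskip\noindent\textbf{Case 2: $h^2\ge\max\{\kappa,1/\log n\}$.}
Here $\|Wf\|\le C\sigma h$. Lemma~\ref{lem:pert} gives $\|z\|\le C\delta h$ and
$\|Lz\|\le(|\mu|+\|W\|)\|z\|+\|Wf\|\le C\sigma h$. These bounds imply (ii).

\medskip\noindent\textbf{Case 3: $\max\{\kappa,h^2\}\le1/\log n$.}
Now Lemma~\ref{lem:res} applies, and we have
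\[
\|Wf\|\le\frac{C\sigma}{\sqrt{\log n}},\qquad\|z\|\le\frac{C\delta}{\sqrt{\log n}},\qquad|f\tr Wf|\le C\sigma h,
\]
where the last bound is from Lemma~\ref{lem:noise}(b).
Let $r$ be the $i$-th row of $R$. By Lemma~\ref{lem:pert}(a),
\begin{equation}\label{eq:zi}
z_i=(f\tr Wf+f\tr Wz)\langle r,z\rangle-r\tr Wg.
\end{equation}
Since $\|r\|_1\le C\log n/\lambda_3$, the first term has absolute value at most
\[
|f\tr Wf|\,\|r\|\|z\|+\|Wf\|\|z\|\,\|r\|_1\|z\|_\infty\le C\delta^2(h+\|z\|_\infty).
\]

For the second term, rank the entries of $r$ by decreasing absolute value.
For $0\le j\le\log_2n$, let $r^{(j)}$ keep the entries with ranks in $[2^j,2^{j+1})$, and put $a_j=\|r^{(j)}\|_\infty$.
Lemma~\ref{lem:res}, applied to the $2^j$ largest entries, gives $2^ja_j\le C(1+j)/\lambda_3$.
Also, $2^ja_j\le2\|r^{(j-1)}\|_1$ for $j\ge1$. Hence
\[
\sum_j2^{j/2}a_j\le\frac C{\lambda_3},\qquad\sum_j2^ja_j\le3\|r\|_1\le\frac{C\log n}{\lambda_3}.
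\]
Apply Lemma~\ref{lem:block} to each $r^{(j)}$ with $m=2^j$, and sum. As $\nu^2\log n\le\sigma^2$, we obtain
\[
|r\tr Wg|\le C\|g\|_\infty\Bigl(\frac\sigma{\lambda_3}+\frac{\nu^2\log n}{\lambda_3^2}\Bigr)\le C\delta\|g\|_\infty.
\]
Since $\|g\|_\infty\le Ch+\|z\|_\infty$, taking the maximum over $i$ in \eqref{eq:zi} gives $\|z\|_\infty\le C\delta(h+\|z\|_\infty)$.
For small $\delta$, we conclude that $\|z\|_\infty\le C\delta h$ and $\|g\|_\infty\le Ch$.

Lastly, Lemma~\ref{lem:block} with $y=\one_i$ and $m=1$, for each $i$, gives $\|Wg\|_\infty\le C\sigma h$.
The rows of $\Pi$ have bounded $\ell_1$-norm, so $\|Lz\|_\infty\le|\mu|\|z\|_\infty+C\|Wg\|_\infty\le C\sigma h$. This proves (ii).
\end{proof}

\section{Instability of spectral clustering when $\sigma\gg\Delta$}\label{sec:collapse}

Eigenvectors of the unnormalized Laplacian can concentrate on individual vertices \citep{vlbb}.
Under flipping, some degrees fall short of their means by about $\sqrt{pn\log n}$.
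We show that, once this exceeds the degrees of $G$, the sweep returns a small set whatever the structure of $G$.

\begin{thm}\label{thm:collapse}
There is an absolute constant $C_2$ such that the following holds for every graph $G$.
If $\sigma\ge C_2\max\{\Delta,\log n\}$, then with probability $1-o(1)$, one side of $\SC(G\triangle F)$ has at most $n^{1-1/600}$ vertices.
\end{thm}
\begin{proof}
Put $\tau=\sqrt{pn\log n}$.
Taking $C_2$ large makes $pn/\log n$ larger than any prescribed constant.
In particular $\log n\le\tau\le pn$, so $\sigma\le2\tau/(1-2p)$ and $(1-2p)\Delta\le\tau/200$.

Let $X$ be the adjacency matrix of $H$ minus its expectation, and let $D_i=\sum_jX_{ij}$. Define
\[
Q=L_H-p(nI-J)=\operatorname{diag}(D)+Y,\qquad Y=(1-2p)L-X.
\]
Then $Q\one=0$ and $n\alpha_H(T)=pn+x_T\tr Qx_T$ for all cuts $T$.
By Lemma~\ref{lem:bvh}, with probability $1-o(1)$ we have $\|X\|=o(\tau)$, and hence $\|Y\|\le\tau/60$.

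\medskip\noindent\emph{Some degree is unusually low.}
Fix a set $V'$ of $\lceil\sqrt n\,\rceil$ vertices.
The sums $D_i'=\sum_{j\notin V'}X_{ij}$ for $i\in V'$ are independent, with variances in $[pn/3,pn]$.
By Lemma~\ref{lem:kol}, each is at most $-\tau/3$ with probability at least $n^{-1/3}$.
With probability $1-o(1)$, this happens for some $i$; take the first such $i$.
The remainder $D_i-D_i'$ involves only pairs inside $V'$, which play no role in the choice of $i$, and it has variance $O(p\sqrt n)=o(\tau^2)$.
By Chebyshev's inequality, $D_i\le-\tau/4$ with probability $1-o(1)$.

\medskip\noindent\emph{The sweep finds a cut of unusually low ratio.}
The least eigenvalue of $Q$ is at most $Q_{ii}\le-\tau/4+\tau/60<0$.
It is therefore attained on $\one^\perp$, and any unit Fiedler vector $g$ of $H$ is an eigenvector for it.
Thus $\sum_jD_jg_j^2\le-a$, where $a=\tau/4-\tau/30$. In other words,
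\[
0\ge\sum_j(D_j+a)g_j^2=\int_0^\infty2t\Bigl(\sum_{j:\,g_j>t}(D_j+a)+\sum_{j:\,g_j<-t}(D_j+a)\Bigr)dt.
\]
So some nonempty set $T$ of the form $\{g_j>t\}$ or $\{g_j<-t\}$, with $t>0$, has $\sum_{j\in T}D_j\le-a|T|$.
It is proper because $g\perp\one$.
We get $\one_T\tr Q\one_T\le-(a-\tau/60)|T|=-\tau|T|/5$, and hence $x_T\tr Qx_T\le-\tau/5$.

\medskip\noindent\emph{Only small sets have such a ratio.}
Let $S$ be the smaller side of the output, and let $k=|S|$.
Then $x_S\tr Qx_S\le-\tau/5$ as well. Since $h_S^2\le2/k$,
\[
\sum_{i\in S,\,j\notin S}X_{ij}\le\one_S\tr Q\one_S\le-\tau k/10.
\]
For a fixed set of size $k$, Lemma~\ref{lem:bern} with $v=pnk$ bounds the probability that the left side is this low by $2n^{-k/300}$.
For $k\ge n^{1-1/600}$, there are at most $(en/k)^k\le(en^{1/600})^k$ sets of size $k$.
A union bound over these sets and sizes gives probability $o(1)$.
\end{proof}

Combining Theorems~\ref{thm:main} and~\ref{thm:collapse} with \eqref{eq:sinh} locates the threshold for the budget.

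\begin{cor}\label{cor:threshold}
For each $K\ge1$ there are $C,c>0$ with the following property.
Suppose that $\lambda_3\ge C\log n$, $\Delta\le K\lambda_3$, and both sides of $\SC(G)$ have at least $n/K$ vertices.
Write $\varepsilon=2\log(1+x\sqrt{n\log n}/\lambda_3)$ with $x>0$.
With probability $1-o(1)$, the distance $\ds(\SC(G),\SC(G\triangle F))$ is $O(\xi n)$ if $x\ge C$, and it is at least $n/K$ if $x\le c$.
\end{cor}

For example, two disjoint $d$-regular expanders of equal size, with $d\ge C\log n$, have $\xi=0$ and $\lambda_3=\Theta(d)$.
They are recovered exactly above the threshold, and the output is almost trivial below it.

\section{Tightness of the error bound}\label{sec:tight}

We now construct graphs with two sparsest cuts at distance $\Theta(\xi n)$, between which the noise chooses evenly.

\begin{thm}\label{thm:tight}
There is an absolute constant $c_3>0$ such that the following holds.
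Let $a,b,d,\ell$ be powers of two, with $a$ large and
\[
d\ge\log a,\qquad a\le bd,\qquad4d\ell^4\le b\le c_3\,a\min\{1,\ell/\log a\}.
\]
Then there is a graph $G$ on $n=\Theta(a)$ vertices with the following properties.
\begin{enumerate}
\item $\lambda_2=\Theta(bd/(a\ell))$, $\lambda_3=\Theta(d)$ and $\Delta=\Theta(d\ell^2)$, so that $\xi(G)=\Theta(b/a)$.
\item If $p\ge1/n$ and $\sigma\le c_3d/\ell$, then Assumption~\ref{as} holds, and with probability at least $1/2-o(1)$,
\[
\ds\bigl(\SC(G),\SC(G\triangle F)\bigr)\ge4b=\Omega(\xi(G)\cdot n).
\]
\end{enumerate}
\end{thm}

One may take $d\approx a^{1/3}$, $\ell\approx a^{0.1}$ and $b\approx a^{0.9}$, and vary each of these exponents slightly.
Hence none of the three exponents in the definition of $\xi$ can be changed.
In this example $\xi=\Theta(n^{-0.1})$, whereas $\eta=\Theta(1)$.

\paragraph{Construction.}
Let $m=b/\ell^2$.
Take layers $V_0,\dots,V_{\ell+3}$ of sizes $a,b,m,\dots,m,b,a$, with $\ell$ layers of size $m$. Thus $n\le2a+3b\le3a$.
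Join consecutive layers by biregular bipartite graphs.
The first and last of these have $bd$ edges, and the others have $4bd$ edges.
They exist because, for powers of two with $\max\{N,N'\}\le M\le NN'$, the union of $NN'/M$ disjoint copies of $K_{M/N',M/N}$ has sides $N,N'$ and $M$ edges.

Inside each layer, place a graph with second Laplacian eigenvalue at least $d$ and maximum degree $O(d)$.
For a layer of size $N$, which lies in $[d,a]$, the complete graph works if $N\le Cd$.
Otherwise $\mathcal G(N,Cd/N)$ works with positive probability, by Lemma~\ref{lem:bern} and $d\ge\log N$.

\begin{proof}[Proof of (1)]
The layers of size $m$ have degrees $\Theta(d\ell^2)$, and the others have degrees $O(d)$.
This gives $\Delta$. Testing on three vertices of $V_0$ gives $\lambda_3=O(d)$.

By biregularity, $L$ preserves the space of vectors that are constant on each layer.
On its orthogonal complement, $\En(y)\ge d\|y\|^2$.
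Let $y$ take the value $y_j$ on $V_j$, with $y_0=y_{\ell+3}=0$.
Then $\En(y)\ge bd\sum_j(y_j-y_{j+1})^2$.
Hence $b(y_1^2+y_{\ell+2}^2)\le\En(y)/d$, and $y_j^2\le(\ell+3)\En(y)/(bd)$ for all $j$.
Summing gives $\|y\|^2\le5\En(y)/d$.
We have imposed two linear constraints, so $\lambda_3\ge d/5$.

On layer-constant vectors, $L$ acts as the Laplacian of a weighted path that is symmetric under reflection.
Its second eigenvalue $\lambda>0$ is simple, and the corresponding unit eigenvector $\phi$ changes sign exactly once, by the oscillation theorem for Jacobi matrices \citep{gk}.
So $\phi$ is antisymmetric. We may assume that $\phi_0>0$ and that $\phi\ge0$ on the first half.
Summing the eigenvalue equation over the first $j+1$ layers gives
\[
e_G(V_j,V_{j+1})(\phi_j-\phi_{j+1})=\lambda\sum_{i\le j}|V_i|\phi_i.
\]
For $0\le j\le\ell+2$, the right side is at least $\lambda a\phi_0$.
So $\phi$ is decreasing and $\|\phi\|_\infty=\phi_0$, and the right side is at most $3\lambda a\phi_0$.
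The $\ell+3$ differences are thus all $\Theta(\lambda a\phi_0/(bd))$, and they add up to $2\phi_0$. Therefore
\begin{equation}\label{eq:gaps}
\lambda=\Theta\Bigl(\frac{bd}{a\ell}\Bigr),\qquad\phi_j-\phi_{j+1}=\Theta(\phi_0/\ell).
\end{equation}
For small $c_3$ we have $\lambda<d/5$, so $\lambda_2=\lambda$ and $f=\pm\phi$.
\end{proof}

\begin{proof}[Proof of (2)]
For small $c_3$, Assumption~\ref{as} holds and $\kappa\le1/\log n$, so Proposition~\ref{prop:vec}(ii) applies.
The reference cut has $1/2\le\langle f,x_A\rangle\le2\phi_0/h$, and hence $h\le4\phi_0$.
With probability $1-o(1)$, we therefore have $\|g-f\|_\infty\le Cc_3\phi_0/\ell$.
By \eqref{eq:gaps}, $g$ then keeps the layers in order.
Up to reversing this order, each cut examined has a side $S=V_0\cup\dots\cup V_{j-1}\cup U$ with $U\subseteq V_j$ and $|S|\le n/2$.

Put $k=|S\triangle V_0|$. We claim that
\begin{equation}\label{eq:strict}
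n\alpha_G(S)-n\alpha_G(V_0)\ge\frac{dk}{2a},\qquad\text{where }n\alpha_G(V_0)=\frac{ndb}{a(n-a)}.
\end{equation}
Suppose first that $S\subseteq V_0$.
At least $dk(a-k)/a$ edges join $S$ to $V_0\setminus S$, and $bd(a-k)/a$ edges join it to $V_1$.
The difference in \eqref{eq:strict} is then at least
\[
\frac{nd}a\Bigl(\frac{b+k}{n-a+k}-\frac b{n-a}\Bigr)\ge\frac{dk}a\cdot\frac{n-a-b}{n-a}\ge\frac{dk}{2a}.
\]
Suppose next that $S\supseteq V_0$, so that $k\le2b$.
At least $bd+3kd$ edges leave $S$ if $j=1$, and at least $4bd$ if $j\ge2$.
In both cases $e_G(S,\ov S)\ge d(b+k)$, and the difference is at least
\[
\frac{nd}{n-a}\Bigl(\frac{b+k}{a+k}-\frac ba\Bigr)\ge\frac{dk}a\cdot\frac{a-b}{a+k}\ge\frac{dk}{2a}.
\]

Now apply Lemmas~\ref{lem:noise} and~\ref{lem:cut} with $V_0$ in the role of $A$.
With probability $1-o(1)$, all these sets satisfy $|x_S\tr Wx_S-x_{V_0}\tr Wx_{V_0}|\le C\sigma k/a\le dk/(4a)$.
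By \eqref{eq:ratio} and \eqref{eq:strict}, $\alpha_H(S)>\alpha_H(V_0)$ unless $S=V_0$.
The same argument applies from the other end.
So $\SC(H)$ cuts off $V_0$ or $V_{\ell+3}$, and by \eqref{eq:strict} so does $\SC(G)$.
These two cuts are at distance $2(n-2a)\ge4b$.

The choice made by $\SC(H)$ is decided by the numbers of edges of $H$ from $V_0$ and from $V_{\ell+3}$ to the inner layers.
These are independent and identically distributed sums of independent indicators, each with variance $p(1-p)a(n-2a)\ge b/3\to\infty$.
By the central limit theorem, each is strictly smaller than the other with probability $1/2-o(1)$.
Whichever cut $\SC(G)$ returns, $\SC(H)$ returns the other one with probability $1/2-o(1)$.
\end{proof}

\section{Concluding Remarks}

For spectral clustering after edge flipping, the worst-case error is $\Theta(\xi(G)\cdot n)$, and the largest noise level $\sigma$ that can be tolerated in terms of $\lambda_3$ is $\Theta(\lambda_3)$.
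A constant budget and a single round suffice for every well-clustered graph with $\lambda_3=\Omega(\sqrt{n\log n})$.

Our lower bounds concern the algorithm $\SC$, and they do not rule out better uses of the flipped graph.
For instance, the factor $\sqrt{\Delta/\lambda_3}$ in the error comes from the sweep.
If $\kappa$ is small and $|A|\ge n/10$, then every entry of $x_A$ has absolute value at least $h/10$.
Lemma~\ref{lem:ref} and Proposition~\ref{prop:vec} then show that the signs of $g$ recover $A$ up to $O(n\lambda_2/\lambda_3)$ vertices.
It remains open to find the best one-round algorithm for general graphs, and to extend the present bounds to more than two clusters.

\end{document}
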